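# The Price of Decentralized Linear $H_\infty$ Detection of Biasing Attacks: A Polylogarithmic Factor Plus the Cycle Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare decentralized detectors of biasing attacks on time-varying observer networks with the best centralized detector. We assume that the coefficients are uniformly bounded, the link gains are bounded below, disturbances at different nodes are counted separately, and every link lies on a directed cycle of length at most $D$. If the centralized $H_\infty$ level is at most $\gamma$, where $\gamma\ge2$, we construct linear detectors of level $O(\gamma\log\gamma+D)$. The constant is independent of the number of nodes and of the state dimension. Each node computes its detector online from its own model. The detectors communicate only by modulating the estimates sent over the existing noisy links, whose bandwidth is not restricted. Conversely, even centrally designed linear detectors need level $D/\pi$ on certain rings with $\gamma=2$, and level $\Omega(\gamma(\log\gamma)^{1/4})$ on certain two-way networks of degree three.

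## I. Introduction

A network of observers can estimate a plant that none of its nodes could estimate alone. The same cooperation lets one misappropriated node bias all the others. Deghat, Ugrinovskii, Shames and Langbort [2] showed how to detect such attacks from the innovations of the observers, using coupled matrix inequalities. Ugrinovskii [1] applied the decoupling technique of [4] to replace these inequalities with a plant-independent setup and one Riccati equation per node. This also covered time-varying plants. Feedback that cancels the bias was added in [3].

These results are sufficient conditions. They do not say how much attenuation is lost in comparison with a detector that knows every model and sees every innovation. Comparisons of this kind are available for linear-quadratic regulators with noiseless access to a large neighbourhood [6], [7]. An observer for relative measurements based on distributed optimization appears in [8]. Work on Byzantine observers [5] treats stronger adversaries and concentrates on convergence.

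This paper determines the worst-case loss of linear detectors up to the exponent of a logarithm. Let $\gamma_c$ be the centralized optimum, and suppose that $\gamma_c\le\gamma$ with $\gamma\ge2$. Under the boundedness and cycle assumptions of Section III, Theorem 1 gives locally designed detectors of level $O(\gamma\log\gamma+D)$. Thus the loss on two-way networks is at most logarithmic, and long directed cycles cost only an additive term. Theorem 2 shows that the term $D$ is needed for linear detectors. It also shows that the logarithm cannot be replaced with a constant, even if the design is centralized and the network is two-way and of degree three.

Several ingredients are borrowed. Signalling by time-varying decentralized feedback is classical [9]. We use the binary tree mechanism from continual counting [10], the Rademacher–Menshov dyadic decomposition, and refinement by feedback in the manner of Schalkwijk and Kailath [11]. The lower bound rests on the growth of triangular truncation [13], which we use in a Hardy martingale form, and on averaging arguments of Lindenstrauss [14] and Rudin [15].

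Section II describes the attacks and Section III formulates the problem. The detectors are designed in Section IV. Section V proves the lower bounds, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. Norms of signals and operators are written $\|\cdot\|$. A prime denotes a transpose and a star denotes an adjoint. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the bound $\beta$ in Assumption 1.

## II. Observer networks under biasing attacks

The plant, the measurement at node $i\in\{1,\dots,N\}$, and the message on a link $j\to i$ are
$$\dot x=A(t)x+B(t)w,\qquad y_i=C_i(t)x+v_i,\qquad c_{ij}=W_{ij}\hat x_j+v_{ij}.$$
The noise weights have been absorbed into $C_i$ and $W_{ij}$. The innovations are $\zeta_i=y_i-C_i\hat x_i$ and $\zeta_{ij}=c_{ij}-W_{ij}\hat x_i$. In [1], a misappropriated observer has the form
$$\dot{\hat x}_i=A\hat x_i+L_i\zeta_i+\sum_jK_{ij}\zeta_{ij}+F_if_i ,$$
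and the attack input is described by
$$\dot\epsilon_i=\Omega_i\epsilon_i+\Gamma_i\nu_i,\qquad f_i=\Upsilon_i\epsilon_i-\nu_i,\qquad \nu_i\in L_2. \tag{1}$$
Any number of nodes may be attacked.

Write $\hat x_i=\bar x_i+a_i$, where $\dot{\bar x}_i=A\bar x_i+F_if_i$ and $a_i$ is the accumulated effect of the corrections. We let the detector generate $a_i$, together with an estimate $\hat\epsilon_i$ and the attack indicator $\varphi_i=\Upsilon_i\hat\epsilon_i$. As in [1], the detector is trusted and observes the system only through the innovations.

Put $z_i=(x-\bar x_i,\epsilon_i)$, $\hat z_i=(a_i,\hat\epsilon_i)$, $e_i=z_i-\hat z_i$ and $w_i=(w,\nu_i)$. Then
$$\dot z_i=\mathbf A_iz_i+\mathbf B_iw_i,\qquad \zeta_i=\mathbf C_ie_i+v_i,\qquad \zeta_{ij}=\mathbf W_{ij}e_i-\mathbf W_{ij}e_j+v_{ij}, \tag{2}$$
$$\mathbf A_i=\begin{bmatrix}A&-F_i\Upsilon_i\\0&\Omega_i\end{bmatrix},\quad \mathbf B_i=\begin{bmatrix}B&F_i\\0&\Gamma_i\end{bmatrix},\quad \mathbf C_i=[C_i\ \ 0],\quad \mathbf W_{ij}=[W_{ij}\ \ 0].$$

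As in the local attenuation inequalities of [1], the inputs $w_i$ are counted as separate disturbances. They and the initial states $z_i$ are arbitrary, both for our detectors and for the centralized benchmark. The design uses only (2), so it also applies to agents with different dynamics and relative measurements.

From now on, symbols without a node index denote stacked vectors or block-diagonal matrices. We also set $(\mathcal W_+z)_{ij}=\mathbf W_{ij}z_i$, $(\mathcal W_-z)_{ij}=\mathbf W_{ij}z_j$ and $\mathcal W=\mathcal W_+-\mathcal W_-$.

## III. Problem formulation

**Assumption 1.** The matrices $\mathbf A_i,\mathbf B_i,\mathbf C_i$ are piecewise continuous and have norms at most $\beta$. Every link has $\|W_{ij}\|\ge1/\beta$. At each node, the sum of $W_{ij}'W_{ij}$ over the incoming and outgoing links is at most $\beta^2I$.

**Assumption 2.** Every link lies on a directed cycle of length at most $D$.

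Two-way networks have $D=2$. For any strongly connected network one can take $D=N$.

An estimator *attains level $\gamma$ from time $t_0$* if, for all disturbances and all $t\ge t_0$,
$$\int_{t_0}^t|e|^2\le\gamma^2\Big(|z(t_0)|^2+\int_{t_0}^t(|w|^2+|v|^2)\Big). \tag{3}$$
A *centralized detector* is any causal map, possibly nonlinear, from $(\mathbf Cz,\mathcal Wz)+v$ to $\hat z$. Since it knows $\hat z$, this is the same as seeing all innovations. Let $\gamma_c$ be the infimum of those $\gamma$ such that, for every $t_0\ge0$, some centralized detector attains level $\gamma$ from $t_0$.

A *linear network* consists of one causal integral operator per node, with a locally square integrable kernel, which maps the innovations of that node to $\hat z_i$. This includes strictly proper time-varying filters of any order. The closed loop is a Volterra equation, so its Neumann series converges on bounded intervals. There are no additional channels between the detectors.

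The problem is to find a linear network whose level is close to $\gamma_c$, with each node designing its own operator.

We use one consequence of the definition of $\gamma_c$. A centralized detector satisfying (3) maps the zero signal to zero. Choosing $v=-(\mathbf Cz,\mathcal Wz)$ shows that, for $\gamma\ge\gamma_c$ and $0\le s<t$, every trajectory satisfies
$$\int_s^t|z|^2\le\gamma^2\Big(|z(s)|^2+\int_s^t(|w|^2+|\mathbf Cz|^2+|\mathcal Wz|^2)\Big). \tag{4}$$

## IV. Design of the detectors

Fix $\gamma\ge\max(\gamma_c,2)$, and shift time so that $t_0=0$. The nodes will repeatedly solve a least-squares problem together. Their messages count as estimation error and are corrupted by $v$, so both the size of the messages and the accumulation of noise must be controlled.

### A. Sending numbers through the estimates

Call $(s-1,s]$ *slot $s$*. Divide each slot into $m$ equal cells, and let $\Pi$ average a signal over each cell. The output of a node is $\hat z_i=\bar z_i+\sigma_i$. The *base estimate* $\bar z_i$ solves $\dot z=\mathbf A_iz$ on each slot, and $\sigma_i$ carries the messages.

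Let $\bar e=z-\bar z$. On each slot, both $u=z$ and $u=\bar e$ solve $\dot u=\mathbf Au+\mathbf Bw$. The trace and Poincaré inequalities give
$$|u(s)|^2+m^2\int_{s-1}^s|(I-\Pi)u|^2\lesssim\int_{s-1}^s(|u|^2+|w|^2). \tag{5}$$

A fixed timetable gives each transmission its own subinterval of a cell, in the order in which the transmissions are needed. Let $\psi$ be a pulse on that subinterval with zero mean and unit $L_2$ norm. For the link $j\to i$, choose $r$ with $|r|\le\beta$ and $|\mathbf W_{ij}r|=1$.

To send a number $b$, node $j$ sets $\sigma_j=br\psi$. This uses energy at most $\beta^2b^2$. Node $i$ correlates $\zeta_{ij}$ with $\mathbf W_{ij}r\psi$ and obtains $b$ plus an error. By Bessel's inequality and (5), over any set of slots,
$$\sum(\text{pulse errors})^2\lesssim\int\big(m^{-2}|\bar e|^2+|w|^2+|v|^2\big). \tag{6}$$
Since $\Pi\sigma=0$, the pulses do not affect the cell averages of the link innovations.

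**Lemma 1.** A number $b$ can also be sent against the direction of a link. If the pulse errors involved have Euclidean norm $h$, the resulting error is $O(h)$ and the pulse energy is $O(b^2+D^2h^2)$.

*Proof.* For the link $j\to i$, fix a path from $i$ to $j$ with fewer than $D$ links. Set $r_0=b$, and perform rounds $k=0,\dots,k_*$, where $k_*=\lceil\log_2D\rceil$. Let $h_k$ be the norm of the pulse errors in round $k$.

Node $i$ sends $2^kr_k/\sqrt D$ along the path, and each intermediate node forwards what it receives. The accumulated error never exceeds $\sqrt Dh_k$. After rescaling, node $j$ holds a number $u_k$ with $2^k|u_k-r_k|\le Dh_k$.

Node $j$ returns $2^ku_k$ over the link. Node $i$ receives $2^ku_k+n_k$ and sets $r_{k+1}=r_k-u_k-2^{-k}n_k$. Hence $2^k|r_{k+1}|\le(D+1)h_k$.

At the end, node $j$ outputs
$$\sum_ku_k=b-\sum_k2^{-k}n_k-r_{k_*+1}=b+O(h).$$
Round $k$ uses energy $O(4^kr_k^2+D^2h_k^2)$. Summing over $k$ proves the lemma. ∎

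### B. Estimation over a window

Consider a window $[0,T]$ with $T=2^L\ge4$. Give slot $s$ a weight $\chi_s>0$, where $\chi_s\le\chi_{s+1}\le(1+\delta)\chi_s$. In this subsection, signal norms are weighted: $\|u\|^2=\int_0^T\chi|u|^2$.

The unknown is $\theta=(z(0),w)$, with $\|\theta\|^2=\chi_1|z(0)|^2+\|w\|^2$. Let $G\theta$ be the trajectory that it generates, and put
$$E_\pm=\Pi\mathcal W_\pm,\qquad E=E_+-E_-,\qquad \mathcal O\theta=(\theta,\ \mathbf CG\theta,\ EG\theta).$$
Let $P_t$ set all signals to zero after time $t$, keeping the component $z(0)$. Let $\Theta_t$ be the space of $\theta$ with $P_t\theta=\theta$.

**Lemma 2.** There is a constant $C_0$ such that, if $\delta=1/(C_0\gamma^2)$ and $m\ge C_0\gamma$, then for all integers $0\le t\le T$,
$$\|P_tG\theta\|\lesssim\gamma\|P_t\mathcal O\theta\|,\qquad \|P_{t+2}G\theta\|\lesssim\gamma\big(\|P_t\mathcal O\theta\|+\|\theta\|\big). \tag{7}$$

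*Proof.* Let $z=G\theta$ and $\chi_0=0$. Multiply (4) by $\chi_{s+1}-\chi_s$ and sum over $s=0,\dots,t-1$. Apply (5) to the terms $|z(s)|^2$ with $s\ge1$, and to $(I-\Pi)\mathcal Wz$. This gives
$$\|P_tz\|^2\le\gamma^2\|P_t\mathcal O\theta\|^2+C\gamma^2(\delta+m^{-2})\big(\|P_tz\|^2+\|P_tw\|^2\big).$$
For large $C_0$, the first inequality follows. The second follows by bounding $|z(t)|$ with (5), or with $\|\theta\|$ when $t=0$, and propagating over two more slots. ∎

Node $i$ knows its part of $\mathbf y=\mathbf Cz+v_{\rm loc}$, where $v_{\rm loc}=(v_i)$. On its incoming links it knows the averaged innovations $\bar\zeta=E(z-\bar z)+\Pi v_{\rm link}$, where $v_{\rm link}=(v_{ij})$. If $\theta^\circ$ is the true value of $\theta$, then
$$Y:=(0,\ \mathbf y,\ \bar\zeta+E\bar z)=\mathcal O\theta^\circ+d,\qquad d=(-\theta^\circ,\ v_{\rm loc},\ \Pi v_{\rm link}).$$

*Step $t$* is carried out during slot $t+1$. It produces an approximate minimizer $\theta^t\in\Theta_t$ of $\|P_t(Y-\mathcal O\theta)\|$, starting from $\theta^0=0$. Put $z^t=G\theta^t$. The output of the window is
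$$\tilde z=z^{\max(s-2,0)}\quad\text{on slot }s.$$
It is available in time and is an unforced trajectory on each slot.

Define $p_t(\theta)=P_tE_-(G\theta-\bar z)$ and $p^t=p_t(\theta^t)$. On a link $j\to i$, the relevant component of $p^t$ is known to $j$. Node $i$ keeps an inexact copy $p^t+\pi^t$ and forms the residual
$$\lambda^t=P_t\big(\bar\zeta-E_+(z^t-\bar z)\big)+p^t+\pi^t. \tag{8}$$
Node $j$ keeps an inexact copy $\lambda^t+\kappa^t$. All these quantities vanish at $t=0$.

Messages are functions that are constant on cells. They are sent as coordinates in an orthonormal basis for their prescribed support, using Lemma 1 where necessary. Sending *with gain $g$* means multiplying by $g$ before transmission and dividing by $g$ afterwards. Step $t$ has two parts.

*Descent.* On $\Theta_t$, let $H=\mathcal O^*P_t\mathcal O$ and $M=I+G^*P_tG$. With $\alpha=1/(1+5\beta^2)$ we have $\alpha H\le M$. Starting from $\theta_0=\theta^{t-1}$, perform the following for $k=0,\dots,K-1$.

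1. Node $j$ sends $p_t(\theta_k)-p^{t-1}$ with gain $K^{-1/2}$. Node $i$ adds its copy of $p^{t-1}$ and the term $P_t(\bar\zeta-E_+(G\theta_k-\bar z))$. Call the result $\lambda_k$.
2. Node $i$ sends $\lambda_k-\lambda^{t-1}$ with gain $\gamma K^{-1/2}$. Node $j$ adds its copy of $\lambda^{t-1}$. Call the result $\tilde\lambda_k$.
3. Each node updates its component of
$$\theta_{k+1}=\theta_k+\alpha M^{-1}\Big[-\theta_k+G^*\big(\mathbf C^*P_t(\mathbf y-\mathbf CG\theta_k)+E_+^*\lambda_k-E_-^*\tilde\lambda_k\big)\Big]. \tag{9}$$

Then set $\theta^t=K^{-1}\sum_{k<K}\theta_k$. The update is local because $G$, $\mathbf C$ and $M$ are block diagonal.

*Refresh.* Let $\mathcal D(s,t)$ be the partition of $(s,t]$ into maximal dyadic intervals, that is, intervals of the form $(k2^l,(k+1)2^l]$.

Node $j$ sends $q^t=(P_t-P_{t-1})p^t$ with gain one. For each dyadic interval $I=(a,t]$, it also sends $q_I=P_aE_-(z^t-z^a)$ with gain $\sqrt L$. Node $i$ builds its copy of $p^t$ by inserting the received values into the identity
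$$p^t=q^s+\sum_{I\in\mathcal D(s,t)}q_I\quad\text{on slot }s\le t.$$
It then computes (8). For each dyadic interval $(a,t]$, it sends $\lambda^t-\lambda^a$ with gain $\gamma\sqrt L$. Node $j$ builds its copy of $\lambda^t$ by adding the received increments over $\mathcal D(0,t)$.

Steps $T-1$ and $T$ are not executed. For the analysis, we define them with no transmission errors.

**Lemma 3.** Let $n$ be the vector of all transmission errors, before division by the gains. Let $\mathcal E$ be the Euclidean norm of all numbers sent, and put $S=\|d\|+|n|$. For a suitable $K=O(\gamma^2)$,
$$\|z-\tilde z\|\lesssim\gamma LS,\qquad \mathcal E\lesssim\gamma LS+\|z-\bar z\|.$$

*Proof.* For a sequence $u^0,\dots,u^T$, put $u^{-1}=0$ and define its variation by
$$V(u)^2=\max_{-1\le t_0<t_1<\cdots}\ \sum_l\|u^{t_l}-u^{t_{l-1}}\|^2.$$
The norm $V$ has three properties that we need.

- If $Q_t$ are increasing orthogonal projections, then $V(Q_th)\le\|h\|$.
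- Always $V(u)^2\le4\sum_t\|u^t\|^2$.
- If $u$ agrees with sequences $u_l$ on disjoint intervals of indices and vanishes elsewhere, then $V(u)^2\le5\sum_lV(u_l)^2$. Indeed, an increasing sequence of indices enters and leaves each interval at most once.

Let $R_t$ be the orthogonal projection onto $\{r:r=P_tr,\ \mathcal O^*r=0\}$. These projections increase with $t$. For any data $X$, the least-squares residual at time $t$ is $R_tX$.

Call $u$ *simple* if $u^t=P_th_l$ on disjoint intervals indexed by $l$, and $u^t=0$ elsewhere. Its *size* is $(\sum_l\|h_l\|^2)^{1/2}$. Since $R_tP_{t-1}h=R_th-R_t(P_t-P_{t-1})h$, the three properties give
$$V(u)+V(R_tu^{t-1})\lesssim\text{size of }u. \tag{10}$$

*1) Errors in the copies.* Let $J=(a,c]$ be a dyadic interval with integer midpoint $b$. Its left half belongs to $\mathcal D(s,t)$ exactly when $s\le a$ and $b\le t<c$. Its right half does so exactly when $a<s\le b$ and $t\ge c$.

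Let $g_J$ be the error in the received $q_{(a,b]}$. Let $\tilde g_J$ be the error in the received $q_{(b,c]}$, restricted to $(a,b]$. Let $g_0$ collect the errors in the messages $q^s$. Then
$$\pi^t=P_tg_0+\sum_J\big(1_{b\le t<c}\,g_J+P_t\tilde g_J-1_{a\le t<c}\,P_t\tilde g_J\big).$$
Intervals of one length contribute three simple sequences, since their $\tilde g_J$ have disjoint supports. Each has size at most $L^{-1/2}$ times the norm of the corresponding part of $n$. By Cauchy–Schwarz over the lengths, $\pi$ is a sum of simple sequences of total size $O(|n|)$.

Similarly, $\kappa^t=\sum_{I\in\mathcal D(0,t)}\kappa_I$, where $\kappa_I$ is the error in the increment received for $I=(a,b]$. Such an interval occurs either for $b\le t<2b-a$ or never. By (7) and the Riesz representation theorem, there is $h_I=P_bh_I$ with
$$\langle h_I,\mathcal O\theta\rangle=-\langle\kappa_I,E_-G\theta\rangle\ \text{ for all }\theta,\qquad \|h_I\|\lesssim\gamma\|\kappa_I\|.$$
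The gain used for these messages was $\gamma\sqrt L$. Hence
$$\mu^t=(0,0,\pi^t)+\sum_{I\in\mathcal D(0,t)}h_I$$
is also a sum of simple sequences of total size $O(|n|)$.

Let $\bar\theta^t\in\Theta_t$ be the exact least-squares solution for the data $Y+\mu^{t-1}$. Put
$$\rho^t=P_t(Y-\mathcal O\theta^t),\qquad \bar\rho^t=P_t(Y-\mathcal O\bar\theta^t)=R_td+R_t\mu^{t-1}-\mu^{t-1}.$$
Both vanish at $t=0$. By (10), $V(\pi)+V(\bar\rho)\lesssim S$.

*2) The descent.* Suppose that $\theta\in\Theta_a$ and $\tilde\theta\in\Theta_b$, with $a\le b$, have residuals $\rho=P_a(Y-\mathcal O\theta)$ and $\tilde\rho=P_b(Y-\mathcal O\tilde\theta)$. The first component of $\rho-\tilde\rho$ is $\tilde\theta-\theta$, and $P_a(\rho-\tilde\rho)=P_a\mathcal O(\tilde\theta-\theta)$. So (7) gives
$$\|\tilde\theta-\theta\|+\|P_{a+2}G(\tilde\theta-\theta)\|\lesssim\gamma\|\tilde\rho-\rho\|. \tag{11}$$

In step $t$, put $u_k=\theta_k-\bar\theta^t$. The bracket in (9) equals $-Hu_k+b_k$, where
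$$b_k=\sqrt K\,G^*\big(E^*n_k-\gamma^{-1}E_-^*\tilde n_k\big)$$
and $n_k,\tilde n_k$ are the errors of the two transmissions. By (7), $\|b_k\|_{H^{-1}}\lesssim\sqrt K(|n_k|+|\tilde n_k|)$. Expanding the square and using $\alpha M^{-1}\le H^{-1}$, we obtain
$$\|u_{k+1}\|_M^2\le\|u_k\|_M^2-\alpha\|u_k\|_H^2+\alpha\|b_k\|_{H^{-1}}^2 .$$

Let $\Delta_t^2=K^{-1}\sum_{k<K}\|u_k\|_H^2$, and let $n^{(t)}$ collect the descent errors of step $t$. By (11), $\|u_0\|_M\lesssim\gamma\|\bar\rho^t-\rho^{t-1}\|$. Sum over $k$, and take $K=\lceil C\gamma^2\rceil$ with $C$ large. Together with convexity, this yields
$$\|\rho^t-\bar\rho^t\|\le\Delta_t\le\tfrac12\|\bar\rho^t-\rho^{t-1}\|+C|n^{(t)}|.$$
Thus $\Delta_t\le\frac12\Delta_{t-1}+\frac12\|\bar\rho^t-\bar\rho^{t-1}\|+C|n^{(t)}|$, with $\Delta_0=0$. It follows that
$$\sum_t\Delta_t^2\lesssim S^2,\qquad V(\rho)\lesssim S. \tag{12}$$

*3) The estimation error.* By (11) and (12), the dyadic intervals of any one length satisfy
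$$\sum_{(a,b]}\|P_{a+2}(z^b-z^a)\|^2\lesssim\gamma^2S^2. \tag{13}$$
On slot $s$,
$$z-\tilde z=(z-z^T)+\sum_{(a,b]\in\mathcal D(\max(s-2,0),\,T)}(z^b-z^a).$$
The intervals in this sum have distinct lengths and satisfy $s\le a+2$. Each of the $L+1$ lengths therefore contributes $O(\gamma S)$ to $\|z-\tilde z\|$. Also $\|z-z^T\|\lesssim\gamma\|\rho^T-d\|\lesssim\gamma S$. This proves the first assertion.

*4) The messages.* By (13), the messages $q_I$ contribute $O(\gamma^2L^2S^2)$ to $\mathcal E^2$. The signal $\lambda^t-\pi^t$ is the third component of $\rho^t$, so $V(\lambda)\lesssim S$. The increments of $\lambda$ therefore obey the same bound.

On slot $t$, write $z^t-\bar z=(z^t-\tilde z)+(\tilde z-\bar z)$. Then (11) and (12) give
$$\sum_t\|q^t\|^2\lesssim\gamma^2S^2+\|\tilde z-\bar z\|^2.$$

The first descent message is
$$P_tE_-G(\theta_k-\theta^t)+P_{t-1}E_-(z^t-z^{t-1})+q^t.$$
Its root mean square over $k$ is $O(\gamma\Delta_t+\gamma\|\rho^t-\rho^{t-1}\|+\|q^t\|)$.

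The second descent message is the third component of $P_t(Y-\mathcal O\theta_k)-\rho^{t-1}$, plus $\sqrt Kn_k$. Its root mean square is $O(\Delta_t+\|\bar\rho^t-\rho^{t-1}\|+|n^{(t)}|)$. Multiplying by the gains and summing the squares proves the second assertion. ∎

### C. The detector on the infinite horizon

We now run overlapping windows. The weights let each new window forget its initial error before its output is used.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\gamma\ge\max(\gamma_c,2)$ be finite. From any initial time, there is a linear network that attains the level
$$C(\gamma\log\gamma+D),$$
where $C$ depends only on $\beta$. The detector at node $i$ is computed from $\gamma$, $\beta$, the communication network, and its own $\mathbf A_i,\mathbf B_i,\mathbf C_i$ up to the current time. For $L_2$ disturbances and attacks of the form (1), both $x-\hat x_i$ and $\varphi_i-f_i$ belong to $L_2$. If $w=0$ and $v=0$, then $\int_t^\infty|e|^2$ decays exponentially.

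*Proof.* Let $q$ be a large constant. Take $m=\lceil\gamma^q\rceil$, and let $T\ge4$ be the least power of two with $(1+\delta)^{T/2}\ge\gamma^{2q}$. Then $T\lesssim q\gamma^2\log\gamma$, so $L\lesssim\log(q\gamma)$.

Divide time into blocks of length $T/2$, numbered from zero. Window $k$ consists of blocks $k$ and $k+1$. Different windows use different pulses.

Window $0$ has weight one and supplies the base estimate on both its blocks. For $k\ge1$, window $k$ has weights $\chi_s=\min\{1,(1+\delta)^{s-1-T/2}\}$. It is applied to $z$ minus the unforced trajectory issuing from the base estimate at the start of the window. Each node knows its part of that trajectory and adds it back to the output. The result is the base estimate on block $k+1$.

On bounded intervals, all these operations are causal, linear and of finite rank. They therefore define a linear network.

Let $X_k$ and $d_k$ be the unweighted $L_2$ norms of $\bar e$ and $(w,v)$ on block $k$. Put $X_{-1}=0$ and $d_{-1}=|z(0)|$. By (5), (6) and Lemma 1, both the number $S$ and the norm of the pulse errors in window $k$ are at most a constant times
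$$S_k=\gamma^{-q}(X_{k-1}+X_k+X_{k+1})+d_{k-1}+d_k+d_{k+1}.$$
Lemma 3 gives $X_0\lesssim\gamma LS_0$ and $X_{k+1}\lesssim\gamma LS_k$.

As $q\to\infty$, the number $\gamma^{1-q}L$ tends to zero uniformly in $\gamma\ge2$. We can thus fix $q$, depending only on $\beta$, so that $m\ge C_0\gamma$ and
$$X_0+X_1\lesssim\gamma L(d_{-1}+d_0+d_1),$$
$$X_{k+1}\le\tfrac14(X_{k-1}+X_k)+C\gamma L(d_{k-1}+d_k+d_{k+1})\qquad(k\ge1). \tag{14}$$
Consequently $\sum X_k^2\lesssim\gamma^2L^2\sum d_k^2$ and $\sum S_k^2\lesssim\sum d_k^2$.

By Lemmas 1 and 3, the pulses of window $k$ have $L_2$ norm
$$O\big((\gamma L+D)S_k+X_k+X_{k+1}\big).$$
Since $e=\bar e-\sigma$, summation gives the asserted level on $[0,\infty)$. Causality gives (3) for finite $t$.

If $w=v=0$, then (14) makes $X_k$ decay geometrically, and the pulse norms decay with it. Finally, $x-\hat x_i$ is the first component of $e_i$, and $\varphi_i-f_i=\nu_i-\Upsilon_i(\epsilon_i-\hat\epsilon_i)$. ∎

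**Remark 1.** Every linear network is also a centralized detector. Under Assumptions 1 and 2, the condition $\gamma_c<\infty$ is therefore necessary and sufficient for decentralized detection with a level uniform in the initial time. The design has the two stages of [1]. The setup chooses the cycles and the timetable, and uses no plant data beyond $\beta$ and $\gamma$. Afterwards each node uses its own model only, since applying $M^{-1}$ is a local linear-quadratic problem.

## V. Limits of linear detectors

The next theorem applies to all linear networks, including those designed with full knowledge of the system. In its examples $B=0$ and the attack states are absent. The nodes need only remove unknown initial errors, such as those left by an earlier injection.

**Theorem 2.** There are absolute constants $\beta,c>0$ for which the following examples exist. All satisfy Assumption 1, and all nodes of an example have the same plant matrix $A(t)$. Levels of linear networks are taken from time zero.

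1. For every $D\ge2$, there is a directed ring of $D$ nodes with $\gamma_c\le\sqrt3$ on which every linear network has level at least $D/\pi$.
2. There are two-way networks, with at most three neighbours per node and arbitrarily large finite $\gamma_c$, on which every linear network has level at least $c\,\gamma_c(\log\gamma_c)^{1/4}$.

Both proofs use the following device. Extend a linear network to complex signals on a bounded time interval. *Twist* it by multiplying $e_j$ in $\zeta_{ij}$ by a number of modulus one. Denote the resulting link matrix by $\mathcal W_\vartheta$, and the closed-loop map from disturbances to $e$ by $\mathcal T_\vartheta$.

This map depends smoothly on the twist. Passing from $\vartheta$ to $\tilde\vartheta$ is equivalent to adding the link disturbance $(\mathcal W_{\tilde\vartheta}-\mathcal W_\vartheta)e$. Hence
$$\|\mathcal T_{\tilde\vartheta}-\mathcal T_\vartheta\|\le\|\mathcal T_\vartheta\|\,\|\mathcal W_{\tilde\vartheta}-\mathcal W_\vartheta\|\,\|\mathcal T_{\tilde\vartheta}\|. \tag{15}$$

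### A. Long cycles

*Proof of part 1.* Take nodes $0,\dots,D-1$, links $k-1\to k$ modulo $D$, and $A=0$ on $\mathbb R^2$. Let $C_0=[0\ \ 1]$, and let $C_k=I$ for $k\ne0$. The link $0\to1$ has matrix $[1\ \ 0]$, and all other links have matrix $[0\ \ 1]$.

The only coordinate not measured directly is the difference of two measurements at node $1$. Thus $\gamma_c\le\sqrt3$.

Suppose that a linear network has level $g<D/\pi$. Twist every link by $\exp(\mathrm i\vartheta/D)$, where $|\vartheta|\le\pi$. By (15), $\|\mathcal T_\vartheta\|\le g/(1-\pi g/D)$ on every horizon.

Take $z_0=(1,0)'$, all other $z_k=0$, and $v=0$. Node $0$ does not see $z_0$ in its own measurements. Eliminating the other nodes gives $e_0=z_0+\exp(\mathrm i\vartheta)\mathcal Le_0$, where $\mathcal L$ is a Volterra operator independent of $\vartheta$.

By the Neumann series, the mean of $e_0$ over $\vartheta$ is $z_0$. Its norm on $[0,t]$ is $\sqrt t$, which contradicts the uniform bound. ∎

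### B. A family of triangular problems

Part 2 needs matrices that a centralized detector can approximate causally, but only in a way that depends sharply on a parameter.

**Lemma 4.** Let $L\ge2$ and $T=2^L$. There are a set $\mathcal A$ of $2\cdot3^L$ indices, a subspace $\mathcal X\subset\mathbb R^{\mathcal A}$, and real matrices
$$\begin{bmatrix}U(\tau)\\Z(\tau)\end{bmatrix}=\sum_{a\in\mathcal A}\tau_a\Phi_a\Psi_a,\qquad \Big\|\sum_a\Phi_a\Phi_a'\Big\|\lesssim1,\qquad\Big\|\sum_a\Psi_a'\Psi_a\Big\|\lesssim L,$$
where $U(\tau)$ is $T\times T$, with the following properties.

**(a)** $Z(\tau)=0$ for $\tau\in\mathcal X$.

**(b)** If $\xi_1=\dots=\xi_s=0$, then $\sum_{r\le s}|(U(\tau)\xi)_r|^2\le|Z(\tau)\xi|^2$ for every $\tau$.

**(c)** Let $\mathcal F$ be a smooth map from the cube $|\tau|_\infty\le1/2$ to real $T\times T$ matrices, which agrees with $U$ above the diagonal. Suppose that, at the points of the cube lying in $\mathcal X$, we have $\|\mathcal F\|\le k_0$ and the derivative of $\mathcal F$ in any direction $h$ has norm at most $k_1|h|_\infty$. Then $k_1+9^Lk_0\gtrsim L$.

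*Proof.* Let $x=(x_1,\dots,x_L)$ be uniformly distributed on the group $\mathbb G$ of $L$-tuples of cube roots of unity. Identify $\tau$ with the real and imaginary parts of a function on $\mathbb G$,
$$\tau(x)=\sum_{\omega\in\{-1,0,1\}^L}\hat\tau(\omega)x^\omega.$$
Call $\omega$ *negative* if its last nonzero entry is $-1$. Let $\mathcal X$ consist of the functions without negative frequencies. Let $P$ be the projection that deletes the negative frequencies.

Identify $r\in\{0,1\}^L$ with the integer $1+\sum_kr_k2^{k-1}$. Then $u>r$ exactly when the vector $r-u$ is negative. Put
$$\hat\xi(x)=\sum_u\xi_ux^u,\qquad \hat U(\tau)_{ru}=\hat\tau(r-u),\qquad U=\operatorname{Re}\hat U.$$
Thus $(\hat U(\tau)\xi)_r=\mathbb E[\tau\hat\xi x^{-r}]$.

Let $\tau^{(k)}$ be the part of $\tau$ formed by the negative frequencies whose last nonzero entry has index at least $k$. For fixed $x_{<k}$, the map $\tau\mapsto\tau^{(k)}$ is an orthogonal projection in the variables $x_{\ge k}$. Define $Z(\tau)\xi$ to be the list of the $L$ functions
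$$(x,y)\longmapsto\tau^{(k)}(x_{<k},y_{\ge k})\,\hat\xi(x)\qquad(k=1,\dots,L)$$
in $L_2(\mathbb G\times\mathbb G)$. Complex entries are regarded as pairs of real entries. Property (a) is immediate.

To obtain the factorization, note that each of these functions, and also $U(\tau)\xi$, is formed in three stages. One takes an isometric copy of $\xi$, multiplies each entry by a value of $\tau$, and applies a contraction. Use separate copies for $\operatorname{Re}\tau$ and $\operatorname{Im}\tau$, and let $\Psi_a\xi$ collect the entries that are multiplied by $\tau_a$. The two sums in the statement then have norms at most $2$ and $2(L+1)$.

*Proof of (b).* We may assume that $s<T$ and that $\xi$ is real. Partition $(0,s]$ into dyadic intervals of distinct lengths. On an interval $I$ of length $2^{k-1}$, the digits $r_{\ge k}$ are fixed.

For $r\in I$ and $u>s$, the frequency $r-u$ is among those retained in $\tau^{(k)}$. The entries $(\hat U(\tau)\xi)_r$, $r\in I$, are therefore distinct Fourier coefficients of
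$$\mathbb E\big[\tau^{(k)}\hat\xi\,x_{\ge k}^{-r_{\ge k}}\,\big|\,x_{<k}\big].$$
By the Bessel and Cauchy–Schwarz inequalities, their squared moduli sum to at most
$$\mathbb E\Big[\mathbb E\big(|\tau^{(k)}|^2\mid x_{<k}\big)\,\mathbb E\big(|\hat\xi|^2\mid x_{<k}\big)\Big].$$
This is the squared norm of the $k$th component of $Z(\tau)\xi$. Summing over the intervals proves (b).

*Proof of (c).* Consider the box in $\mathcal X$ on which the real and imaginary parts of all Fourier coefficients are at most $3^{-L}/4$ in absolute value. It lies in the cube. Let $\Lambda$ be the average of the derivative of $\mathcal F$ over this box.

Then $\|\Lambda\|\le k_1$, and $\Lambda$ agrees with $U$ above the diagonal. Integration along a side of the box bounds $\Lambda$ by $4\cdot3^Lk_0$ on each of the directions $x^\omega,\mathrm ix^\omega\in\mathcal X$. Hence $\|\Lambda P\|\lesssim9^Lk_0$. Put
$$\Lambda_1=\Lambda(I-P),\qquad \Lambda_2(\tau)=\Lambda_1(\tau)-\mathrm i\Lambda_1(\mathrm i\tau).$$
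The map $\Lambda_2$ is complex linear, vanishes on $\mathcal X$, and agrees with $\hat U$ above the diagonal. Its norm is $O(k_1+9^Lk_0)$.

For $y\in\mathbb G$, let $V_y=\operatorname{diag}(y^r)$. Average $V_y^*\Lambda_2(\tau(\cdot\,y))V_y$ over $y$. When $\tau=x^\omega$, this keeps only the entries with $r-u=\omega$. If $\omega$ is negative, these entries lie above the diagonal. The averaged map is therefore exactly $\hat U(I-P)$, and it remains to show that this map has norm $\gtrsim L$.

Define
$$R_k=\prod_{j\le k}(1+\operatorname{Re}x_j),\qquad M_k=\sum_{j\le k}x_jR_{j-1},\qquad S_k=\sum_{j=0}^kR_j,$$
with $R_0=1$. On the unit vector with equal entries, the quadratic form of $\hat U((I-P)\tau)$ equals $\mathbb E[R_L(I-P)\tau]=\frac12\mathbb E[\tau M_L]$. So it suffices to prove that $\mathbb E|M_L|\gtrsim L$.

For $\zeta\in\mathbb C$ and $r>0$,
$$\mathbb E|\zeta+rx_1|\ge|\zeta|+\frac{r^2}{4(|\zeta|+r)}.$$
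To see this, rotate $\zeta$ to the positive axis, and use $|u|-\operatorname{Re}u\ge(\operatorname{Im}u)^2/(2|u|)$ and $\mathbb Ex_1=\mathbb Ex_1^2=0$. Since $|M_k|+R_k\le S_k$, it follows that
$$\mathbb E|M_L|\ge\tfrac14\sum_{k=0}^{L-1}\mathbb E[R_k^2/S_k].$$

Let $b=\mathbb E\sqrt{1+\operatorname{Re}x_1}=2\sqrt2/3<1$. Then
$$\mathbb E\sqrt{R_kS_k}\le\sum_{j\le k}\mathbb E\sqrt{R_kR_j}=\sum_{j\le k}b^{k-j}\le\frac1{1-b}.$$
Hölder's inequality gives $1=(\mathbb ER_k)^3\le\mathbb E[R_k^2/S_k]\,(\mathbb E\sqrt{R_kS_k})^2$. Therefore $\mathbb E|M_L|\ge(1-b)^2L/4$. ∎

### C. Two-way networks with an unbounded loss

We realize the parameter $\tau$ as a spatial frequency of the network. We use the following finite-dimensional case of Arveson's distance formula [12].

> Let $Y_s,J_s$, $1\le s\le T$, be matrices. Suppose that, for every $s$, the equations $J_1d=\dots=J_sd=0$ imply $\sum_{r\le s}|Y_rd|^2\le c^2|d|^2$. Then there are linear maps $K_s$ such that $\sum_s|Y_sd-K_s(J_1d,\dots,J_sd)|^2\le c^2|d|^2$ for all $d$.

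*Proof of part 2.* Take the objects of Lemma 4, and put
$$\ell=12LT,\qquad p=9^L\sqrt\ell,\qquad \gamma=p\sqrt\ell .$$
Then $L$ is comparable to $\log\gamma$, and $L+2\ln\gamma\le12L$. Let $Q$ be an integer larger than a sufficiently large constant times $\gamma L$.

*The graph.* There is one *hub* for each point of $(\mathbb Z/Q\mathbb Z)^{\mathcal A}$. Each hub is the root of its own binary tree, with $2|\mathcal A|$ leaves and depth at most $\ell/2$.

For each hub and each $a\in\mathcal A$, join one of its leaves to a leaf of the next hub in direction $a$ by a *bridge* of $\ell$ edges. Every leaf is used once. A bridge extended to the two hubs is a *route*, and has at most $2\ell$ edges. Every edge is a pair of opposite links.

*The plant.* The state consists of $\xi\in\mathbb R^T$, $\eta\in\mathbb R^T$, and two blocks of coordinates for each route, one owned by each end hub. A block in direction $a$ has as many entries as $\Psi_a$ has rows. The matrix $W_{ij}$ selects the blocks of the routes through its edge.

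The matrix $A(t)$ is diagonal and passes through four stages.

1. Until $t_1=\ln p$, we have $A=I$.
2. During a *hold period* of length $\ell$, we have $A=0$.
3. There follow $T$ phases, each of length $12L$. In phase $s$, all coordinates except $\eta_s$ are constant. After the first $L$ time units, $\eta_s$ makes an *excursion*: it grows at unit rate by the factor $\gamma$, and then shrinks back at unit rate.
4. After the last phase, $A=-I$.

*The sensors.* At a hub, let $o_a^\pm$ be the blocks that it owns on its two routes in direction $a$. Let $b_a^\pm$ be the other blocks of these routes. During the hold period, the hub measures $\ell^{-1/2}$ times the following functions of its own state:
$$o_a^\pm-\Psi_a\xi\quad(a\in\mathcal A),\qquad \begin{bmatrix}\eta\\0\end{bmatrix}-\frac12\sum_a\Phi_a(b_a^++b_a^-). \tag{16}$$
In the same period, every other node measures $\ell^{-1/2}\eta$. During the first $L$ time units of phase $s$, each hub measures $\xi_s$. There are no other local measurements. Assumption 1 holds with an absolute constant $\beta$.

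*The centralized level.* The component $\xi$ of a node that is not a hub is never measured. Hence $\gamma_c\ge p\sqrt\ell=\gamma$, and the same lower bound holds for any level attained from time zero. We show that $\gamma_c\lesssim\gamma$.

If $t_0>t_1$, the zero estimate has level $O(\sqrt\ell+\gamma)$. If $t_0\le t_1$, the zero estimate contributes $O(p\sqrt\ell)$ apart from the excursions. An excursion profile has norm $\sqrt{\gamma^2-1}$. It is thus enough to estimate the values $\eta_s(t_1)$, each before its excursion, with total gain $O(1)$.

Integrate each measurement against a normalized constant over the hold period, or over the interval on which $\xi_s$ is read. This yields the quantities (16), the vectors $\eta$ at the other nodes, $\sqrt\ell$ times the link differences, and the numbers $\sqrt L\xi_s$. Their noise vector $v^\circ$ satisfies $|v^\circ|\le\|v\|$.

Suppose that all these data vanish up to and including the reading of $\xi_s$. By Cauchy–Schwarz, the changes of the blocks between the two ends of their routes have total norm $O(|v^\circ|)$. Take the Fourier transform over the hubs. At frequency $\vartheta$, put $\tau_a=\cos\vartheta_a$. Then (16) gives
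$$\eta=U(\tau)\xi+\text{error},\qquad Z(\tau)\xi=\text{error},$$
where the errors have total norm $O(|v^\circ|)$ over all frequencies.

The first $s$ entries of $\xi$ have total norm at most $|v^\circ|/\sqrt L$. Since $U(\tau)$ and $Z(\tau)$ have norm $O(\sqrt L)$, these entries can be absorbed into the errors. Lemma 4(b) now bounds the first $s$ entries of $\eta$ by $O(|v^\circ|)$. Arveson's formula, with $d=(z(t_0),v^\circ)$, provides the required estimator. Thus $\gamma\le\gamma_c\lesssim\gamma$.

*The level of a linear network.* Let a linear network attain level $g$ from time zero. We may assume that $\gamma\le g\le\gamma L$. Work on a bounded interval that contains all the phases.

For $\vartheta\in\mathbb R^{\mathcal A}$, twist the links of every bridge in direction $a$ by $\exp(\pm\mathrm i\vartheta_a/\ell)$, with the sign given by the orientation of the link. If $\vartheta\in(2\pi/Q)\mathbb Z^{\mathcal A}$, the twists multiply to one around every cycle. They can then be removed by multiplying all signals at each node by a constant of modulus one. Hence $\|\mathcal T_\vartheta\|\le g$ on this grid.

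We have $\|\mathcal W_{\tilde\vartheta}-\mathcal W_\vartheta\|\lesssim|\tilde\vartheta-\vartheta|_\infty/\ell$. By (15) and the choice of $Q$, for all $\vartheta$ and $\tilde\vartheta$,
$$\|\mathcal T_\vartheta\|\le2g,\qquad \|\mathcal T_{\tilde\vartheta}-\mathcal T_\vartheta\|\lesssim\frac{g^2}{\ell}\,|\tilde\vartheta-\vartheta|_\infty. \tag{17}$$

For $|\tau|_\infty\le1/2$, set $\vartheta_a=\arccos\tau_a$. Given $\xi\in\mathbb R^T$, define a disturbance $d(\tau)\xi$ as follows.

- Every hub starts with this $\xi$, with $\eta=U(\tau)\xi$, and with $o_a^\pm=\Psi_a\xi$.
- Each block is continued along its route so that $\mathcal W_\vartheta z=0$. It arrives multiplied by $\exp(\pm\mathrm i\vartheta_a)$, so that $(b_a^++b_a^-)/2=\tau_a\Psi_a\xi$.
- All other initial entries are zero.
- The only nonzero measurement in the hold period is then $-p\ell^{-1/2}Z(\tau)\xi$, at each hub. Cancel it with sensor noise.
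- Divide everything by the square root of the number of hubs.

By Lemma 4(a), $\|d(\tau)\|\lesssim\sqrt{L\ell}$ for $\tau\in\mathcal X$. The derivative of $d$ with respect to $\tau$, measured in $|\cdot|_\infty$, has norm $O(\sqrt{L\ell}+p\sqrt L)=O(p\sqrt L)$.

Apply this disturbance to the twisted network. For each $s$, take the real part of the inner product of $e$ with the unit signal that equals a common multiple of the $s$th excursion profile in coordinate $\eta_s$ of every hub. Divide by $p\sqrt{\gamma^2-1}$. This defines a vector $\mathcal F(\tau)\xi\in\mathbb R^T$, and $\mathcal F$ is smooth.

The only external signals that reach the detectors are the successive readings of $\xi_1,\dots,\xi_T$. The estimates during phase $s$ therefore do not depend on $\xi_u$ for $u>s$. It follows that $\mathcal F(\tau)$ agrees with $U(\tau)$ above the diagonal.

By (17) and the product rule, Lemma 4(c) applies with
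$$9^Lk_0\lesssim\frac{9^Lg\sqrt{L\ell}}{p\gamma}=\sqrt L\,\frac g\gamma,\qquad k_1\lesssim\frac{g^2\sqrt{L/\ell}+gp\sqrt L}{p\gamma}=\sqrt L\Big(\frac{g^2}{\gamma^2}+\frac g\gamma\Big).$$
Since $g\ge\gamma$, we conclude that $\sqrt L\,g^2/\gamma^2\gtrsim L$. Therefore $g\gtrsim\gamma L^{1/4}\gtrsim\gamma_c(\log\gamma_c)^{1/4}$. ∎

**Remark 2.** Successive values of $\gamma$ in this construction have bounded ratio. Fix a sufficiently large $\beta$, and consider all networks that satisfy Assumptions 1 and 2 and have $\gamma_c\le\gamma$. For all large $\gamma$, the worst case over this class of the best linear level lies between constant multiples of
$$\gamma(\log\gamma)^{1/4}+D\qquad\text{and}\qquad\gamma\log\gamma+D.$$

## VI. Conclusion

Under Assumptions 1 and 2, biasing attacks can be detected and compensated by locally designed linear detectors whenever a centralized detector attains a finite level uniformly in the initial time. The loss is at most a logarithmic factor plus the cycle length. For linear detectors, both the cycle term and some power of the logarithm are unavoidable in the worst case.

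The exact exponent, which lies between $1/4$ and $1$, is not determined here. The lower bounds do not cover nonlinear detectors, and the examples with an unbounded loss are very large. The construction relies on trusted detectors, a common clock, and links fast enough to carry the timetable.
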